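\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\fv}{fv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\side}{side}

\title{Which Graphs Can Measure Sample Quality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph Stein discrepancy scores a sample by solving a linear program whose constraints sit on the edges of a graph. A path suffices in one dimension, and geometric spanners are used in all others. We ask how simple the graph can be, and we answer up to constant factors. For a target on $\R^d$, $d\ge2$, with a Lipschitz score and three moments, the least discrepancy attainable by any sample on any graph of treewidth $w$ is of order $w^{-2/(d-1)}$. In particular, trees can never certify convergence. For $d\ge3$ the same law holds for the largest edge density of a minor, so every proper minor-closed class of graphs fails. Spanners, on the other hand, are more connected than necessary. For $n$ points with bounded moments, we recover the classical Stein discrepancy within a constant factor on a chordal graph with $O(n)$ edges and treewidth $O(n^{(d-1)/(2d)})$. This treewidth is optimal and is the square root of what spanners can require.
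\end{abstract}

\section{Introduction}

Gorham and Mackey \cite{GM} showed how to assess a weighted sample using only the gradient of the target log density. Their graph Stein discrepancy is the value of a linear program with a block of variables for each vertex of a graph and a block of constraints for each edge. Deleting edges can only raise this value, so every graph yields a conservative diagnostic. The risk is a false alarm: on a poor graph, the value may stay large however good the sample is. They proved that this does not happen on the sorted path when $d=1$, or on a geometric spanner in any dimension.

These two choices differ greatly in cost. The work of sparse matrix factorization is governed by the separators of the graph, and spanners on $n$ points can need treewidth of order $n^{1-1/d}$ \cite{BRS}. It is therefore natural to ask how simple the graph can be. Would a minimum spanning tree do, or the path traced by the Markov chain, or a planar graph? Lower bounds on metric distortion do not settle the matter. The discrepancy is the norm of just one linear functional, and the points, their weights, and any extra vertices might all be chosen to suit the graph.

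We determine the trade-off between the complexity of the graph and the accuracy that it can certify. Section~\ref{sec:setup} fixes the definitions. In Section~\ref{sec:lower} we bound the discrepancy from below for every graph and every sample, and in Section~\ref{sec:upper} we construct graphs that attain the bounds. Section~\ref{sec:cons} derives the sharp rates, classifies the minor-closed classes that work, and gives a replacement for spanners whose Cholesky factors have linear size in every dimension. Related work is the subject of Section~\ref{sec:related}, and the proofs are in the appendix.

\textbf{Notation}\quad
Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and the associated operator norms, and $[k]=\{1,\dots,k\}$. Positive constants $c,C$ depend only on $d$ and may change from line to line. Subscripts indicate further dependence. Changing the norm alters each discrepancy by a bounded factor, so all results also apply to the $\ell_1$ norm, for which the programs of \cite{GM} are linear. For a graph $G$ with vertices in $\R^d$, $d_G$ is the shortest path distance with Euclidean edge lengths, and $G[U]$ is the subgraph induced by the vertices lying in $U\subset\R^d$.

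\section{Stein Discrepancies on Graphs}\label{sec:setup}

Let the target $P$ have a positive $C^1$ density $p$ on $\R^d$, with score $s=\nabla\log p$. A \emph{sample} is a finitely supported distribution $Q$ with mass function $q$. We will use the sample moments
\[
M_0(Q)=\E_Q[1+|s(X)|],\qquad M_2(Q)=\E_Q[(1+|X|)^2(1+|s(X)|)].
\]
Let $\mathcal G$ be the set of $g:\R^d\to\R^d$ such that $|g|\le1$, $|\nabla g|\le1$, and $\nabla g$ is $1$-Lipschitz. The \emph{classical Stein discrepancy} is
\[
S(Q)=\sup_{g\in\mathcal G}\E_Q[\langle g(X),s(X)\rangle+\dv g(X)].
\]

Now let $G=(V,E)$ be a finite graph with $\supp Q\subset V\subset\R^d$. As in \cite{GM}, vertices of weight zero are allowed. A \emph{jet} $(\gamma,\Gamma)$ assigns a vector $\gamma(v)\in\R^d$ and a matrix $\Gamma(v)\in\R^{d\times d}$ to each vertex. Its norm $\|(\gamma,\Gamma)\|_G$ is the largest of the numbers
\[
|\gamma(v)|,\quad|\Gamma(v)|,\quad
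\frac{|\gamma(v')-\gamma(v)|}{|v'-v|},\quad
\frac{|\Gamma(v')-\Gamma(v)|}{|v'-v|},\quad
\frac{|\gamma(v')-\gamma(v)-\Gamma(v)(v'-v)|}{\frac12|v'-v|^2}
\]
over vertices $v$ and neighbors $v'$ of $v$. The \emph{graph Stein discrepancy} is
\[
S_G(Q)=\max_{\|(\gamma,\Gamma)\|_G\le1}\ \sum_{v\in V}q(v)\big(\langle\gamma(v),s(v)\rangle+\tr\Gamma(v)\big).
\]
Taylor's theorem gives $S(Q)\le S_G(Q)$ for every $G$. We rely on three known facts.
\begin{itemize}
\item[(F1)] If $G$ is complete and $\|(\gamma,\Gamma)\|_G\le1$, then $(\gamma,\Gamma)=(g,\nabla g)$ on $V$ for some $g\in C\mathcal G$. This is the Whitney--Glaeser theorem \cite{Glaeser}, \cite[Thm.~1.4]{Shv}.
\item[(F2)] If $V=\supp Q$ and $G$ is a \emph{$t$-spanner}, meaning that $d_G(x,y)\le t|x-y|$ on $V$, then $S_G(Q)\le Ct^2S(Q)$ \cite[Props.~5 and 6]{GM}.
\item[(F3)] If $s$ is Lipschitz and $P$ has a second moment, then $S(Q)\le C_PW_2(Q,P)$, where $W_2$ is the quadratic Wasserstein distance \cite[Prop.~3]{GM}.
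\end{itemize}

We measure the complexity of $G$ in three ways. Recall that a graph is \emph{chordal} if its vertices can be eliminated one at a time so that the remaining neighbors of each eliminated vertex form a clique. The \emph{treewidth} $\tw(G)$ is the least $w$ such that $G$ has a chordal supergraph with no clique of size $w+2$. The \emph{feedback number} $\fv(G)$ is the least number of vertices whose deletion leaves a forest. The \emph{minor density} $\md(G)$ is the largest ratio of edges to vertices in a simple graph obtained from $G$ by deletions and edge contractions. It is standard that $\md(G)\le\tw(G)\le\fv(G)+1$.

\section{Lower Bounding the Graph Stein Discrepancy}\label{sec:lower}

\subsection{A Bound for All Graphs and Samples}

Our main result makes no assumption on how the sample or the graph was produced.

\begin{theorem}[Graph Stein Discrepancy Lower Bound]\label{thm:lower}
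For every $P$, $Q$, and $G$,
\[
S_G(Q)\ \ge\ \frac{c}{M_0(Q)}\,\max\Big\{(1+\tw(G))^{-2/(d-1)},\ (1+\fv(G))^{-1/d}\Big\}.
\]
If $d\ge3$, the bound remains true with $\md(G)$ in place of $\tw(G)$.
\end{theorem}

For smooth targets the dependence on $Q$ can be removed.

\begin{proposition}[Uniformity over Samples]\label{prop:uniform}
If $s$ is $L$-Lipschitz, then Theorem~\ref{thm:lower} holds with $(1+L)^2$ in place of $M_0(Q)$.
\end{proposition}

Thus every forest reports a discrepancy of at least $c(1+L)^{-2}$, even for an arbitrarily large exact sample.

\subsection{Lifting Paths into the Graph}

The proof rests on one observation: a small graph discrepancy forces mass to be nearly conserved within each local component of the graph.

Fix a smooth probability density $\varphi$ supported in the open unit ball. For a ball $a$ with center $x_a$ and radius $h_a\le1$, put $\varphi_a(x)=h_a^{-d}\varphi((x-x_a)/h_a)$. For a translation $y\in\R^d$ and a set $F\subset V$, put
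\[
m_a^y(F)=\sum_{v\in F}q(v)\varphi_a(v-y),\qquad\text{so that}\qquad\int m_a^y(V)\,dy=1 .
\]
Two balls $a,b$ form a \emph{step of size} $h=\max(h_a,h_b)$ if $\min(h_a,h_b)\ge h/2$ and $|x_a-x_b|\le h$. The \emph{envelope} $B_{ab}$ of the step is the open ball of radius $2h$ about $(x_a+x_b)/2$. Let $\mathcal F_{ab}^y$ be the set of components of $G[y+B_{ab}]$.

\begin{lemma}[Local Conservation of Mass]\label{lem:step}
Every step of size $h$ satisfies
\[
\Lambda_{ab}:=\int\sum_{F\in\mathcal F_{ab}^y}|m_a^y(F)-m_b^y(F)|\,dy\ \le\ C\Big(\frac{S_G(Q)}h+M_0(Q)\,h\Big).
\]
\end{lemma}

The lemma lets us follow a chain of balls in $\R^d$ by a random walk in $G$ that is killed with probability at most $\Lambda_{ab}$ at each step. With the best choice of $h$, the walk survives for about $(M_0S_G)^{-1/2}$ steps. Lifting the rows and columns of a grid then gives the treewidth bound in the plane. For $d\ge3$ we lift a drawing of a complete bipartite graph whose wires become thinner as they branch, and we extract a dense minor from the lifts.

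\section{Computing Stein Discrepancies without Spanners}\label{sec:upper}

\subsection{Additive Slack}

A spanner preserves every distance. Our next result shows that large distortion is harmless if it affects little of the sample's mass.

\begin{proposition}[Spanners with Slack]\label{prop:slack}
Let $t\ge1$ and $r:\supp Q\to(0,\infty]$. If $d_G(x,y)\le t(|x-y|+r(x)+r(y))$ for all $x,y\in\supp Q$, then
\[
S_G(Q)\le Ct^2\Big(S(Q)+\E_Q\big[\min(r(X),1)(1+|s(X)|)\big]\Big).
\]
\end{proposition}

Suppose that edges may cross the boundary of a unit cube only at portals spaced $\delta$ apart. Only the points within $\delta$ of the boundary need slack, and they need only about $\delta$. For a randomly placed cube, the cost is therefore of order $\delta^2$, while the number of portals is of order $\delta^{-(d-1)}$. This explains the exponent in Theorem~\ref{thm:lower}.

\subsection{Portal Graphs}

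Given an integer $J\ge1$ and $\lambda\in[1,2]$, we define a hierarchy of half-open cubes. For $0\le a<J$, the central cube $B_a=\lambda3^a[-\frac12,\frac12)^d$ has \emph{type} $(a,0)$. The root is $B_{J-1}$. A cube of type $(a,l)$ is a leaf if $a+l=J$, and otherwise it is split into $3^d$ congruent children. The children have type $(a,l+1)$, except that for $a\ge1$ the middle child of $B_a$ is $B_{a-1}$. A cube $I$ of type $(a,l)$ thus has side $\lambda3^{a-l}$. We set
\begin{equation}\label{eq:par}
m_I=1+\min(l,J-a-l),\qquad k_I=3^{(J-a-l)/2}m_I,\qquad\delta_I=\frac{\side(I)}{4k_I}.
\end{equation}
The factor $m_I$ prevents logarithmic losses in both accuracy and size. Algorithm~\ref{alg} builds the graph, and it makes no use of $P$.

\begin{algorithm}[t]
\caption{Portal Graph}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} sample $Q$, accuracy $\epsilon\in(0,1]$
\STATE Build the hierarchy with $J=1+\lceil\log_3(1/\epsilon)\rceil$ and $\lambda$ drawn uniformly from $[1,2]$
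\STATE For each cube $I$, choose a $\delta_I$-dense set $\Pi(I)\subset\partial I$ of at most $Ck_I^{d-1}$ \emph{portals}, disjoint from the sample and from the portals of other cubes
\STATE For each non-leaf $I$, place a clique on the portals of $I$ and of its children
\STATE Join each sample point in the root to one portal of its leaf, and leave the others isolated
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Portal Stein Discrepancy Upper Bound]\label{thm:upper}
For a sample with $n$ points, the portal graph $G$ is chordal and has at most $C\epsilon^{-d}$ portals and $n+C\epsilon^{-d}$ edges. Moreover,
\[
\tw(G)\le C\epsilon^{-(d-1)/2},\qquad\fv(G)\le C\epsilon^{-d},
\]
and, with probability at least $1/2$,
\[
S_G(Q)\le C\big(S(Q)+\epsilon M_2(Q)\big).
\]
\end{theorem}

\section{Consequences}\label{sec:cons}

Call $P$ \emph{regular} if it has a Lipschitz score and a finite third moment. Examples include Gaussians and logistic regression posteriors with Gaussian priors.

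\subsection{Quantifying a Complexity-Accuracy Trade-off}

A single construction attains all three lower bounds.

\begin{corollary}[Sharp Rates]\label{cor:rates}
Let $P$ be regular and $w\ge1$. Up to factors depending only on $P$,
\[
\inf_{Q,\ \tw(G)\le w}S_G(Q)\asymp w^{-2/(d-1)},\qquad
\inf_{Q,\ \fv(G)\le w}S_G(Q)\asymp w^{-1/d}.
\]
If $d\ge3$, the first relation also holds with $\md$ in place of $\tw$.
\end{corollary}

\subsection{Classifying Graph Families}

\begin{corollary}[Dichotomy for Minor-closed Classes]\label{cor:class}
Let $P$ be regular, and let $\mathcal C$ be a minor-closed class of graphs. Suppose that $\mathcal C$ contains all graphs, or that $d=2$ and $\mathcal C$ contains all planar graphs. Then every $Q$ admits a $G\in\mathcal C$ with $S_G(Q)\le CS(Q)$. In every other case,
\[
\inf_{Q,\ G\in\mathcal C}S_G(Q)>0 .
\]
For $d\ge3$ and the class of graphs with no $K_t$ minor, $t\ge3$, this infimum lies between $c_P(t\sqrt{\log t})^{-2/(d-1)}$ and $C_Pt^{-2/(d-1)}$.
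\end{corollary}

\subsection{Replacing the Spanner}

Theorem~\ref{thm:lower} also limits the accuracy of $n$ points, and this turns the additive error of Theorem~\ref{thm:upper} into a multiplicative one. Below, $O(\cdot)$ hides dependence on $d$ and $M_2(Q)$ only.

\begin{corollary}[Equivalence of Classical and Portal Stein Discrepancies]\label{cor:equiv}
Let $Q$ have $n$ points, and take $\epsilon=n^{-1/d}/(M_0(Q)M_2(Q))$. The portal graph is chordal, has $O(n)$ edges and treewidth $O(n^{(d-1)/(2d)})$, and with probability at least $1/2$ satisfies
\[
S(Q)\le S_G(Q)\le C\,S(Q).
\]
Conversely, for each regular $P$ and each $n$, there is a sample with at most $n$ points and $M_2(Q)\le C_P$ such that every graph with $S_G(Q)\le KS(Q)$ has $1+\tw(G)\ge c_{P,K}\,n^{(d-1)/(2d)}$.
\end{corollary}

Each iteration of a barrier method for the Stein program solves a linear system with the block sparsity pattern of $G$. The table compares the costs of ordinary sparse Cholesky factorization. Its entries are verified in Appendix~\ref{app:cor}.

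\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Any $O(1)$-spanner of a grid & Portal graph of any sample\\ \hline
Treewidth & $\Omega(n^{1-1/d})$ & $O(n^{(1-1/d)/2})$\\
Entries in the factor & $\Omega(n^{2-2/d})$ & $O(n)$\\
Operations, $d=2$ & $\Omega(n^{3/2})$ & $O(n)$\\
Operations, $d=3$ & $\Omega(n^{2})$ & $O(n\log^7n)$\\
Operations, $d\ge4$ & $\Omega(n^{3-3/d})$ & $O(n^{(3-3/d)/2})$\\ \hline
\end{tabular}
\end{center}

These are asymptotic statements for fixed $d$. The constants grow quickly with $d$, and we have not tested the construction numerically.

\section{Discussion of Related Work}\label{sec:related}

The spanner equivalence of \cite{GM} was extended to diffusion Stein operators in \cite{GDVM}, and \cite{LMO} surveys the field. We know of no earlier lower bound in terms of the structure of the graph, and of no earlier equivalence for graphs that are not spanners. For spanners themselves, treewidth of order $n^{1-1/d}$ is sufficient and is necessary in the worst case \cite{LT,BRS}. Corollary~\ref{cor:equiv} halves this exponent for the purpose of measuring sample quality. We have treated only the support $\R^d$ and, as in \cite{GM}, one graph shared by the $d$ coordinate programs. If each coordinate has its own graph, our lower bounds apply with $G$ equal to their union.

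Several of our tools are borrowed. Portals on a random hierarchy of cubes are due to Arora \cite{Arora}, and Talwar \cite{Talwar} used them for embeddings into small treewidth. Paying only for badly cut points appears in \cite{CFS}, and a related quadratic saving in portals appears in \cite{KNW}. The elimination order is nested dissection \cite{George}. In the lower bound, rows and columns are the usual witnesses of treewidth in a grid \cite{ST}. Our bipartite drawing is a mesh of trees \cite{Leighton}, routed by the method of Kolmogorov and Barzdin \cite{KB,GG} with random intermediate points \cite{VB}. Minors of exact graph lifts are studied in \cite{DL}, and minors are extracted from flows in \cite{BLR}. The lifts supplied by Lemma~\ref{lem:step} are weighted, partial, and spread over many scales, and they require the different arguments given below.

\appendix

\section{Proof of Lemma~\ref{lem:step}: Local Conservation of Mass}

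Interpolate linearly from $(x_a,h_a)$ to $(x_b,h_b)$, obtaining centers $x_\tau$, radii $h_\tau$, and densities $\varphi_\tau$ for $\tau\in[0,1]$. Differentiation gives $\partial_\tau\varphi_\tau=-\dv(w_\tau\varphi_\tau)$, where
\[
w_\tau(x)=x_b-x_a+(h_b-h_a)(x-x_\tau)/h_\tau .
\]
Hence $u=\int_0^1w_\tau\varphi_\tau\,d\tau$ is compactly supported in $B_{ab}$ and satisfies
\[
\dv u=\varphi_a-\varphi_b,\qquad|\nabla^ju|\le Ch^{1-d-j}\quad(j=0,1,2).
\]
Let $\chi(y,v)$ be the sign of $m_a^y(F)-m_b^y(F)$ if $v\in F\in\mathcal F_{ab}^y$, and let it be $0$ if $v\notin y+B_{ab}$. Define a jet by
\[
\gamma(v)=\int\chi(y,v)\,u(v-y)\,dy,\qquad\Gamma(v)=\int\chi(y,v)\,\nabla u(v-y)\,dy .
\]
Then $|\gamma|\le Ch$, $|\Gamma|\le C$, and $\sum_vq(v)\tr\Gamma(v)=\Lambda_{ab}$.

Fix an edge $vv'$. For each $y$, the integrands at $v$ and $v'$ are the values and gradients of a single function $\chi\,u(\cdot-y)$ with $\chi\in\{-1,0,1\}$. Indeed, if both endpoints lie in $y+B_{ab}$, they lie in the same component. If an endpoint lies outside, $u(\cdot-y)$ and its gradient vanish there, and the sign at that endpoint is irrelevant. Furthermore, the integrands at both endpoints vanish outside a set of $y$ of volume $Ch^d$. Applying Taylor's theorem to $u$ and integrating in $y$ therefore gives $\|(\gamma,\Gamma)\|_G\le C/h$. We conclude that
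\[
\Lambda_{ab}\le\frac ChS_G(Q)+\sum_vq(v)|\gamma(v)||s(v)|\le C\Big(\frac{S_G(Q)}h+M_0(Q)h\Big).\qquad\square
\]

\section{Proof of Theorem~\ref{thm:lower}: Graph Stein Discrepancy Lower Bound}

We abbreviate $S_G=S_G(Q)$ and $M=M_0(Q)\ge1$.

\subsection{Lifting Trees}

A \emph{pattern} is a finite tree $T$ whose nodes are labeled by balls and whose edges are steps. For a step $ab$ and vertices $v,v'$ in a common component $F\in\mathcal F_{ab}^y$, put
\[
K_{ab}^y(v,v')=\frac{m_b^y(v')}{\max(m_a^y(F),m_b^y(F))},
\]
with $0/0=0$. Put $K_{ab}^y(v,v')=0$ for all other pairs. The rows of $K_{ab}^y$ sum to at most $1$, and
\[
m_a^y(v)K_{ab}^y(v,v')=m_b^y(v')K_{ba}^y(v',v).
\]
Orient $T$ away from a root $o$, and define a measure on families $(v_a)_{a\in T}$ of vertices by
\[
\nu_T^y((v_a))=m_o^y(v_o)\prod_{a\to b}K_{ab}^y(v_a,v_b).
\]
By the preceding identity, this measure does not depend on the root. We call a family of positive mass a \emph{lift} at $y$, and we write $\nu_T=\nu_T^y\,dy$. Two properties will be needed.
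\begin{itemize}
\item[(L1)] The marginal of $\nu_T^y$ on a subtree $T'$ is at most $\nu_{T'}^y$. In particular, the marginal of $v_a$ is at most $m_a^y$, and $\nu_T$ has mass at most $1$.
\item[(L2)] The mass of $\nu_T$ is at least $1-C\sum(S_G/h+Mh)$, where the sum runs over the sizes $h$ of the steps of $T$.
\end{itemize}
For (L1), place the root in $T'$ and sum out the other nodes, leaves first. For (L2), grow $T$ from a single node. By (L1), attaching a leaf $b$ to a node $a$ loses mass at most
\[
\int\sum_vm_a^y(v)\Big(1-\sum_{v'}K_{ab}^y(v,v')\Big)dy=\int\sum_{F\in\mathcal F_{ab}^y}\big(m_a^y(F)-m_b^y(F)\big)_+dy\le\Lambda_{ab},
\]
and Lemma~\ref{lem:step} applies.

In a lift, each step $ab$ selects the component in $\mathcal F_{ab}^y$ that contains $v_a$ and $v_b$. The \emph{footprint} of a subtree is the union of the components selected by its steps. It is connected in $G$, lies in the translated envelopes of those steps, and depends only on $y$ and the restriction of the lift to the subtree.

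\subsection{Treewidth in the Plane and the Feedback Number}

We first recall a standard property of treewidth. A graph of treewidth at most $w$ has a vertex order and sets $N(x)$ of at most $w+1$ vertices such that
\begin{equation}\label{eq:order}
U,U'\text{ connected},\quad U\cap U'\ne\emptyset,\quad\min U'\le\min U\quad\Longrightarrow\quad U'\cap N(\min U)\ne\emptyset .
\end{equation}
To see this, order an optimal chordal supergraph so that the earlier neighbors of each vertex form a clique. Let $N(x)$ consist of $x$ and its earlier neighbors in the supergraph. Put $x=\min U$, and suppose that $x\notin U'$. Follow a path in $U'$ from a point of $U\cap U'$ to $\min U'$, and let $z$ be its first vertex earlier than $x$. Then $x$ is joined to $z$ by a path whose interior vertices are all later than $x$. A shortest such path in the supergraph has no interior vertex, because the latest one could be skipped. Hence $z\in N(x)$, proving \eqref{eq:order}.

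Now suppose that $Z\subset V$ and $\tw(G-Z)\le w$. Fix $k\ge2$ and $h\le1$. For $i,j\in[k]$, let $a_{ij}$ be the ball of radius $h$ centered at $(ih,jh,0,\dots,0)$. Let $T_{ij}$ be the pattern formed by the row $(a_{1j},\dots,a_{kj})$ and the column $(a_{i1},\dots,a_{ik})$, which share the node $a_{ij}$. Put $Y=\{y:\dist(y,Z)>3kh\}$.

For a lift of $T_{ij}$ at $y\in Y$, the footprints $U$ of the row and $U'$ of the column are intersecting connected subsets of $G-Z$. If $\min U'\le\min U$, then \eqref{eq:order} gives a vertex $z\in N(\min U)$ with $|z_1-y_1-ih|<2h$. Given $y$ and the lift of the row, this last condition holds for at most $4(w+1)$ values of $i$. By (L1), for each $j$,
\[
\sum_i\nu_{T_{ij}}(y\in Y,\ \min U'\le\min U)\le4(w+1).
\]
The same bound holds with rows and columns exchanged. Hence some pair $(i,j)$ has $\nu_{T_{ij}}(y\in Y)\le8(w+1)/k$. For $a=a_{ij}$, (L1) and (L2) now give
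\begin{equation}\label{eq:cross}
1-\frac{8(w+1)}k\ \le\ Ck\Big(\frac{S_G}h+Mh\Big)+\int_{Y^c}m_a^y(V)\,dy .
\end{equation}

\paragraph{Treewidth.}
Take $Z=\emptyset$, $w=\tw(G)$, $k=16(w+1)$, and $h=c/(kM)$ with $c$ small. Then \eqref{eq:cross} yields $CkS_G/h\ge1/4$, so $S_G\ge c/(Mk^2)$. This is the treewidth bound for $d=2$.

\paragraph{Feedback number.}
Let $G-Z$ be a forest with $|Z|=\fv(G)$, and take $w=1$ and $k=32$. Then $Y^c$ has volume at most $C|Z|h^d$. Let $h=2^{-l}R$ with $R\le1$ and $l\ge0$, and let $a'$ be the ball of radius $R$ concentric with $a$. Applying Lemma~\ref{lem:step} to the $l$ doubling steps from $a$ to $a'$ gives
\[
\int|m_a^y(V)-m_{a'}^y(V)|\,dy\le C(S_G/h+MR).
\]
Since $m_{a'}^y(V)\le CR^{-d}$, inequality \eqref{eq:cross} implies
\[
\tfrac12\le C\big(S_G/h+MR+|Z|2^{-ld}\big).
\]
Choose $R=c/M$ with $CMR\le1/8$, and choose the least $l$ with $C|Z|2^{-ld}\le1/8$. Then $S_G\ge ch\ge c(1+|Z|)^{-1/d}/M$, as claimed.

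\subsection{From Wirings to Dense Minors}

Since $\md(G)\le\tw(G)$, it remains to prove the minor density bound for $d\ge3$.

A \emph{wiring of order} $t\ge2$ has $t$ red and $t$ blue colors, each with a root ball $a_i$. For each red $i$ and blue $j$, it has a path pattern $\pi_{ij}$ from $a_i$ to $a_j$. This path is split at an interior node into a half containing $a_i$, which belongs to $i$, and a half containing $a_j$, which belongs to $j$. The \emph{region} $\Omega_i$ of a color is the union of the envelopes of all the halves that belong to it. We require that
\begin{equation}\label{eq:wiring}
\text{the envelopes of $\pi_{ij}$ meet no region other than $\Omega_i$ and $\Omega_j$.}
\end{equation}
Because $t\ge2$, the root ball $a_i$ then meets no region other than $\Omega_i$.

\begin{lemma}[Minor Extraction]\label{lem:minor}
If every $\nu_{\pi_{ij}}$ in a wiring of order $t$ has mass at least $1/2$, then $\md(G)\ge t/4$.
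\end{lemma}

\begin{proof}
Fix $y$. We greedily select disjoint connected sets $W_1,W_2,\dots$, each with a color. Start with $V_1=V$. At stage $r$, consider all colors $i$ and all components $W$ of $G[V_r\cap(y+\Omega_i)]$, and give such a component the weight $m(W)=m_{a_i}^y(W)$. Let $W_r$ be one of largest weight, and set $V_{r+1}=V_r\setminus W_r$. Stop when all weights vanish. Components only shrink, so $m(W_1)\ge m(W_2)\ge\cdots$. A vertex $v$ with $m_{a_i}^y(v)>0$ lies in no translated region except $y+\Omega_i$, so it ends up in a set of color $i$.

Let $D_r$ be the number of earlier sets adjacent to $W_r$ in $G$. Contracting the first $r$ sets gives a minor with $r$ vertices, so $D_1+\dots+D_r\le r\md(G)$. Since the weights are nonincreasing, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_rm(W_r)D_r\le\md(G)\sum_rm(W_r)=\md(G)\sum_im_{a_i}^y(V).
\end{equation}

Consider a lift of $\pi_{ij}$ at $y$. Its end vertices lie in selected sets $W$ and $W'$ of colors $i$ and $j$. We claim that $W$ has an earlier neighbor of color $j$, or $W'$ has an earlier neighbor of color $i$.

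Let $v$ be the vertex at the splitting node. As $W$ and $W'$ are disjoint, we may assume by symmetry that $v\notin W$. The footprint of the half belonging to $i$ is connected, meets $W$, and contains $v$. It therefore contains a vertex $z\notin W$ adjacent to $W$, and $z\in y+\Omega_i$. Since $W$ was a whole component when it was selected, $z$ lies in an earlier set $W''$. This set cannot have color $i$, since it would then have contained $W$. By \eqref{eq:wiring} it has color $j$, proving the claim.

Charge the lift to the pair $(W,j)$ or $(W',i)$ supplied by the claim. By (L1), the mass charged to a pair $(W_r,j)$ is at most $m(W_r)$. At most $D_r$ pairs involving $W_r$ are charged. Hence the total mass of all the measures $\nu_{\pi_{ij}}^y$ is at most the right side of \eqref{eq:abel}. Integrating over $y$ gives $t^2/2\le2t\md(G)$.
\end{proof}

\subsection{Constructing a Wiring}

We call the last coordinate direction vertical. The next lemma is a version of the Kolmogorov--Barzdin construction.

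\begin{lemma}[Routing]\label{lem:route}
Let $d\ge3$, let $b,N$ be positive integers, and let $H$ be a graph of maximum degree at most $b$ with vertices in $N^{-1}\Z^{d-1}\cap[\frac14,\frac78)^{d-1}$. Each edge $e=uu'$ can be assigned a path of length at most $C$ in $[\frac14,\frac78]^{d-1}\times[\frac14,\frac12]$, joining the vertical lines over $u$ and $u'$, so that the following holds. If $X_e$ is the union of this path and the two lines, then $\dist(X_e,X_{e'})\ge c/(bN)$ whenever $e$ and $e'$ share no endpoint.
\end{lemma}

\begin{proof}
Rescale by $N'=16bN$, so that the vertices are integer points. For a vertex $u$ and $r\in\Z^d\cap[N'/4,N'/2)^d$, put
\[
z_j=(r_1,\dots,r_j,u_{j+1},\dots,u_{d-1},r_d),\qquad0\le j\le d-1 .
\]
Let $\ell_0$ be the vertical line over $u$. For $j\ge1$, let $\ell_j(u,r)$ be the line in the $j$-th coordinate direction through $z_{j-1}$ and $z_j$. Each edge $uu'$ will receive a point $r$ and will \emph{use} the lines $\ell_j(u,r)$ and $\ell_j(u',r)$ for $j\ge1$.

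We choose these points one edge at a time so that no line is used by two edges. An equality $\ell_j(u,r)=\ell_j(v,r')$ forces $v$ to agree with $u$ beyond coordinate $j$, which leaves at most $bN^j$ previously chosen pairs $(v,r')$. It also prescribes $j$ coordinates of $r$. A uniformly random $r$ therefore causes a conflict with probability at most $2\sum_{j\ge1}bN^j(4bN)^{-j}<1$, and a valid choice exists.

Put $o_\theta=\frac\theta{2d}(1,\dots,1)$. The path of $uu'$ is the polygon through
\[
z_0,\ \ z_0+o_1,\ \ z_1+o_1,\ \ z_1+o_2,\ \ \dots,\ \ z_{d-1}+o_{d-1}=r+o_{d-1},
\]
followed by the reverse of the corresponding polygon for $u'$. Its length and location are as required.

Every point $x\in X_e$ has a \emph{phase} $\theta\in[0,d-1]$ such that, for each integer $j$ with $|j-\theta|<1$, the point $x-o_\theta$ lies on one of the lines $\ell_j$ of $e$. In particular, at least $d-1$ coordinates of $x$ have fractional part $\theta/(2d)<1/2$. Suppose that $x\in X_e$ and $x'\in X_{e'}$ have phases $\theta,\theta'$ and that $\|x-x'\|_\infty<1/(2d)$. Since $d\ge3$, some coordinate has the stated fractional part for both points, and so $|\theta-\theta'|<1$. Some integer $j$ is then at distance less than $1$ from both phases. The corresponding lines $\ell_j$ of $e$ and $e'$ are parallel lattice lines at $\ell_\infty$ distance less than $1/d$, so they coincide. If $j\ge1$, then $e=e'$. If $j=0$, then $e$ and $e'$ share an endpoint.
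\end{proof}

\begin{lemma}[Multiscale Wiring]\label{lem:wiring}
For $d\ge3$ there is an integer $\kappa\ge2$, depending only on $d$, with the following property. For each $J\ge1$, there is a wiring of order $\kappa^{(d-1)J}$ in which the step sizes along each path satisfy
\[
\textstyle\sum h\le C,\qquad\sum1/h\le C\kappa^{2J}.
\]
\end{lemma}

\begin{proof}
Put $b=\kappa^{d-1}$ and $\sigma=1/(3\lceil b^{2/d}\rceil)$. Then $\kappa\sigma\le1$ and $\kappa^2\sigma\ge\kappa^{2/d}/6$. Fix $\kappa$ so large that $\kappa^2\sigma\ge2$.

\emph{Cubes and terminals.}
The interior of $[0,1]^d$ contains $b^2$ disjoint closed axis-parallel cubes of side $\sigma$. Fix such a family of children, indexed by $[b]\times[b]$, and iterate by homothety. This produces cubes $I_{\alpha\beta}$ of level $l$ and side $\sigma^l$, for words $\alpha,\beta\in[b]^l$ and $0\le l\le J$.

The red colors and the blue colors are each indexed by $[b]^J$. The cube $I_{\alpha\beta}$ carries one \emph{terminal} for each red word beginning with $\alpha$ and one for each blue word beginning with $\beta$. Put $N_l=8\kappa^{J-l}$. In coordinates in which the cube is $[0,1]^d$, place these $2b^{J-l}$ terminals at distinct points of
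\[
\big(N_l^{-1}\Z^{d-1}\cap[\tfrac14,\tfrac12)^{d-1}\big)\times\{0\}.
\]

\emph{Links.}
In a cube of level $J$, join the two terminals by a \emph{link} that rises vertically to height $1/4$, crosses horizontally, and descends. In a cube of level $l<J$, we join each terminal by links to the $b$ terminals of the same color in the children, as follows.

First replace the children, with their terminals, by homothetic copies of side $1/A$. Give the copies corners in $A^{-1}\Z^d$, bottom faces at height $3/4$, and disjoint vertical projections inside $[\frac58,\frac78)^{d-1}$. This is possible for a large integer $A$ depending only on $d$. All the terminals involved now project to distinct points of $(AN_l)^{-1}\Z^{d-1}$. Apply Lemma~\ref{lem:route} with $N=AN_l$, and extend each path vertically to its two terminals.

Then apply a diffeomorphism that is the identity outside a compact subset of $(0,1)^d$ and agrees, near each copy, with the homothety onto the true child. Such a map is obtained by shrinking the copies, moving them into position, and expanding them, each time with the flow of a compactly supported vector field. We use the same map for all $l$ and $J$, so its bi-Lipschitz constant depends only on $d$.

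Return to the original scale, and put $h_l=\sigma^l\kappa^{l-J}$, which is nonincreasing in $l$. The links of a cube $I$ of level $l$ have three properties.
\begin{enumerate}
\item[(a)] They have length at most $C\sigma^l$, lie in $I$, and avoid the interiors of its children.
\item[(b)] Two of them with no common terminal are at distance at least $ch_l$.
\item[(c)] If $I'$ is $I$ or a child of $I$, then every point of such a link within $c\sigma^l$ of $\partial I'$ lies on the vertical line through a terminal of $I'$ at which the link ends.
\end{enumerate}

\emph{Separation.}
We claim that any links $e,e'$ of levels $l\le l'$ with no common terminal are at distance at least $ch_l$. For links of the same cube, this is (b). Otherwise $e$ and $e'$ are separated by the boundary of a cube $I'$, which is either the cube of $e$ or one of its children. Children lie at a fixed relative distance from each other and from the boundary of their parent. Hence the only links that come within $c\sigma^l$ of $\partial I'$ are those of $I'$ and its parent. If points of $e$ and $e'$ are within $ch_l\le c\sigma^l$ of each other, then both are that close to $\partial I'$. By (c), they lie on the vertical lines through distinct terminals of $I'$. These lines are at least $\kappa\sigma h_l/8$ apart, which is a contradiction for small $c$.

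\emph{Steps.}
Fix a small constant $\rho>0$. Along each link of level $l$, from one terminal to the other, place a chain of at least three and at most $C\kappa^{J-l}$ balls of radius $\rho h_l$, with consecutive centers at most $\rho h_l$ apart. If $l<J$, append a bounded number of concentric steps at the child's terminal, reducing the radius to $\rho h_{l+1}$. All envelopes of these steps lie within $3\rho h_l$ of the link.

The path $\pi_{ij}$ follows the links of color $i$ from level $0$ down to $I_{ij}$, crosses the link of $I_{ij}$, and follows the links of color $j$ back to level $0$. We split it at an interior node of the link of $I_{ij}$. A half belonging to a third color uses only links of that color and the link of a different cube of level $J$. None of these shares a terminal with a link of $\pi_{ij}$. The separation claim therefore gives \eqref{eq:wiring} when $\rho$ is small. Finally, along each path,
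\[
\sum h\le C\sum_l\sigma^l\le C,\qquad
\sum\frac1h\le C\sum_l\frac{\kappa^{J-l}}{h_l}=C\kappa^{2J}\sum_l(\kappa^2\sigma)^{-l}\le C\kappa^{2J}.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

Let $d\ge3$, and let $J\ge1$ be least with $\kappa^{(d-1)J}>4\md(G)$. Scale the wiring of Lemma~\ref{lem:wiring} by a factor $R\le1$. By Lemma~\ref{lem:minor}, some $\nu_{\pi_{ij}}$ has mass less than $1/2$. Hence (L2) gives
\[
\tfrac12\le C\big(S_G\kappa^{2J}/R+MR\big).
\]
Taking $R=c/M$ with $c$ small, we obtain $MS_G\ge c\kappa^{-2J}\ge c(1+\md(G))^{-2/(d-1)}$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:uniform}: Uniformity over Samples}

The convolution $\tilde s=s*\varphi$ satisfies $|\tilde s-s|\le L$, and its first two derivatives are bounded by $CL$. Hence $g=\tilde s/\sqrt{1+|\tilde s|^2}$ lies in $C(1+L)^2\mathcal G$. It also satisfies $\langle g,s\rangle\ge|s|-1-2L$ and $\dv g\ge-CL$. Taking expectations under $Q$ gives $M_0(Q)\le C(1+L)^2(1+S(Q))$. If $S_G(Q)\le1$, then $M_0(Q)\le C(1+L)^2$, and we apply Theorem~\ref{thm:lower}. If $S_G(Q)>1$, the claim is trivial. \hfill$\square$

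\section{Proof of Proposition~\ref{prop:slack}: Spanners with Slack}

Scan the sample points with $r(x)<1$ in order of nondecreasing $r$. Keep $x$ if its distance from every previously kept point exceeds $r(x)$. Distinct kept points satisfy $|x-y|>\max(r(x),r(y))$, and hence $d_G(x,y)\le3t|x-y|$. Every scanned point $x$ has a kept point $x^*$ with $|x-x^*|\le r(x)$ and $r(x^*)\le r(x)$, and hence $d_G(x,x^*)\le3tr(x)$.

Let $\|(\gamma,\Gamma)\|_G\le1$. Then $\gamma$ and $\Gamma$ are $1$-Lipschitz for $d_G$. As in the proof of \cite[Prop.~6]{GM}, summing along a shortest path from $x$ to $y$ with edge lengths $\ell_i$ gives
\[
|\gamma(x)-\gamma(y)-\Gamma(y)(x-y)|\le\tfrac12\sum_i\ell_i^2+\sum_{i<i'}\ell_i\ell_{i'}=\tfrac12d_G(x,y)^2 .
\]
The jet therefore has norm at most $9t^2$ on the complete graph of kept points. By (F1), it agrees there with the jet of some $g\in Ct^2\mathcal G$, where we take $g=0$ if no point is kept. At every sample point,
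\[
|\gamma(x)-g(x)|+|\Gamma(x)-\nabla g(x)|\le Ct^2\min(r(x),1).
\]
This follows by comparison with $x^*$ if $r(x)<1$, and from boundedness otherwise. The objective value of $(\gamma,\Gamma)$ thus differs from that of $g$ by at most $Ct^2\E_Q[\min(r,1)(1+|s|)]$. The objective value of $g$ is at most $Ct^2S(Q)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}: Portal Stein Discrepancy Upper Bound}

\paragraph{Structure and size.}
Eliminate the sample points first, and then the sets $\Pi(I)$, children before parents. The remaining neighbors of a portal of $I$ lie in the clique of the parent of $I$, or in $\Pi(I)$ if $I$ is the root. Hence $G$ is chordal.

By \eqref{eq:par}, the values of $k_I$ at a parent and a child differ by a bounded factor. A portal of $I$ therefore has at most $Ck_I^{d-1}$ remaining neighbors. Since $k_I\le3^{J/2}3^{-l/2}(1+l)\le C\epsilon^{-1/2}$, the treewidth bound follows. There are at most $3^{dl}$ cubes of type $(a,l)$. Writing $i=J-a-l$, we bound both the number of portals and the number of edges between them by
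\[
C\sum_Ik_I^{2(d-1)}\le C\sum_{a\ge0}3^{d(J-a)}\sum_{i\ge0}3^{-i}(1+i)^{2(d-1)}\le C\epsilon^{-d}.
\]
Deleting the portals leaves no edges, so $\fv(G)\le C\epsilon^{-d}$.

\paragraph{Distances.}
For $x$ in the root, let $\ell(x)$ be the side of its leaf, and put
\[
r(x)=\ell(x)+\sum_{I\ni x}\delta_I\,\mathbf 1\{\dist(x,\partial I)\le\delta_I\}.
\]
Put $r(x)=\infty$ outside the root. We verify the hypothesis of Proposition~\ref{prop:slack} with $t=C$.

A cube of type $(a,l)$ has $\delta_I=\lambda3^{(3a-l-J)/2}/(4m_I)$. From parent to child, $3a-l$ falls by at least $1$, and $m_I$ changes by at most $1$. If $I'$ lies $i$ generations below $I$, it follows that $\delta_{I'}\le(1+i)3^{-i/2}\delta_I$. The sum of the $\delta$'s along any chain descending from $I$ is thus at most $C\delta_I$.

Let $x,y$ be sample points in the root. If they share a leaf, then $d_G(x,y)\le C\ell(x)$. Otherwise, let $I_x\ni x$ and $I_y\ni y$ be the sibling cubes at which they separate. The segment from $x$ to $y$ exits the cubes from the leaf of $x$ up to $I_x$, in that order. It then enters the cubes from $I_y$ down to the leaf of $y$. Replace each crossing point by a nearest portal of the cube being crossed. Consecutive portals lie in a common clique, so
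\[
d_G(x,y)\le|x-y|+C\big(\ell(x)+\ell(y)+\delta_{I_x}+\delta_{I_y}\big).
\]
Since $\dist(x,\partial I_x)\le|x-y|$, either $\delta_{I_x}\le|x-y|$ or $\delta_{I_x}\le r(x)$. The same holds for $y$. Therefore $d_G(x,y)\le C(|x-y|+r(x)+r(y))$.

\paragraph{Expected slack.}
Fix $x$ and a type $(a,l)$. Let $R=3^{a-l}$, and let $k$ be the value of $k_I$ for this type. A cube of this type contributes to the sum defining $r(x)$ only if some coordinate satisfies
\[
\dist\big(x_j/\lambda,\ R(\Z+\tfrac12)\big)\le R/(4k).
\]
This is impossible if $|x_j|<R/4$. Otherwise, $x_j/\lambda$ has density at most $4/|x_j|$ on an interval of length $|x_j|/2$, and the event has probability at most $C/k$. The expected contribution of the type is therefore at most
\[
CR/k^2=C\,3^{2a-J}\big(1+\min(l,J-a-l)\big)^{-2},
\]
and the sum of these bounds over $l$ is at most $C3^{2a-J}$.

Only types with $3^a\le6(1+|x|)$ can contribute. Indeed, if $a,l\ge1$, then $x\notin B_{a-1}$, while if $l=0$, then $x$ lies within $\side(B_a)/4$ of $\partial B_a$. The same restriction on $a$ applies to the leaf of $x$, whose side is $\lambda3^{2a-J}$. Finally, if $x$ lies outside the root, then $1\le2\epsilon|x|$. Summing over $a$ gives
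\[
\E_\lambda\min(r(x),1)\le C\epsilon(1+|x|)^2 .
\]
By Markov's inequality, $\E_Q[\min(r,1)(1+|s|)]\le C\epsilon M_2(Q)$ with probability at least $1/2$. Proposition~\ref{prop:slack} completes the proof. \hfill$\square$

\section{Proofs for Section~\ref{sec:cons}}\label{app:cor}

\paragraph{Corollary~\ref{cor:rates}.}
The lower bounds follow from Proposition~\ref{prop:uniform}. For the upper bounds, let $Q_n$ be the empirical measure of $n$ independent draws from $P$. Almost surely $W_2(Q_n,P)\to0$, so $S(Q_n)\to0$ by (F3). Since $|s(x)|\le C_P(1+|x|)$, the law of large numbers also gives $\limsup_nM_2(Q_n)\le C_P$. Apply Theorem~\ref{thm:upper} with $\epsilon=Cw^{-2/(d-1)}$ or $\epsilon=Cw^{-1/d}$, and let $n\to\infty$. If this choice of $\epsilon$ exceeds $1$, then $w\le C$, and a one-point sample suffices. The upper bound for $\md$ follows from $\md\le\tw$. \hfill$\square$

\paragraph{Corollary~\ref{cor:class}.}
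The complete graph is a $1$-spanner, and every finite subset of $\R^2$ has a planar $4$-spanner \cite{Chew}. The first assertion thus follows from (F2). A minor-closed class that omits a planar graph has bounded treewidth \cite{RS}. Every proper minor-closed class omits some $K_t$, and graphs with no $K_t$ minor have $\md(G)=O(t\sqrt{\log t})$ \cite{Kos,Tho}. Proposition~\ref{prop:uniform} now gives the lower bounds. Graphs of treewidth at most $t-2$ have no $K_t$ minor, so Corollary~\ref{cor:rates} gives the last upper bound. \hfill$\square$

\paragraph{Corollary~\ref{cor:equiv}.}
Apply (F2) and the feedback bound of Theorem~\ref{thm:lower} to the complete graph on $\supp Q$. This yields $S(Q)\ge cn^{-1/d}/M_0(Q)=c\epsilon M_2(Q)$. The first assertion follows from Theorem~\ref{thm:upper} and the inequality $M_0\le M_2$.

For the converse, let $Z\sim P$. Since $Z$ has a moment of order greater than two, there is a function $f$ with at most $n$ values and $\E|Z-f(Z)|^2\le C_Pn^{-2/d}$ \cite[Section~6]{GL}. Let $Q$ be the law of $\E[Z\mid f(Z)]$. Conditional expectation minimizes mean squared error, so $S(Q)\le C_Pn^{-1/d}$ by (F3). Jensen's inequality bounds the third moment of $Q$, so $M_2(Q)\le C_P$. Proposition~\ref{prop:uniform} gives the treewidth bound. \hfill$\square$

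\paragraph{Factorization costs.}
Eliminating a vertex with $D$ remaining neighbors produces $\Theta(1+D)$ entries of the factor and takes $\Theta((1+D)^2)$ operations. A chordal graph has no fill-in, so the factor for the portal graph has $O(n)$ entries. With $i=J-a-l$, eliminating its portals costs at most
\[
C\sum_Ik_I^{3(d-1)}\le C\sum_{a=0}^{J-1}3^{d(J-a)}\sum_{i=0}^{J-a}3^{i(d-3)/2}\big(1+\min(i,J-a-i)\big)^{3(d-1)}.
\]
This is $O(3^{2J})$ for $d=2$, $O(3^{3J}J^7)$ for $d=3$, and $O(3^{3J(d-1)/2})$ for $d\ge4$. Since $3^J=O(n^{1/d})$, the right column of the table follows.

For the spanner column, let $n=m^d$, and suppose that $d_G(x,y)\le t|x-y|$ on $[m]^d$. Extra vertices are allowed. There is a set $Z$ of at most $\tw(G)+1$ vertices such that no component of $G-Z$ contains more than $n/2$ grid points \cite{RS}. By the edge isoperimetric inequality for the grid, at least $cm^{d-1}$ pairs of grid neighbors are not joined in $G-Z$. Each such pair lies within distance $t$ of $Z$. Hence $\tw(G)+1\ge ct^{-d}n^{1-1/d}$. Every elimination order creates a clique of size at least $\tw(G)+1$, which accounts for $\Omega(\tw(G)^2)$ entries and $\Omega(\tw(G)^3)$ operations. \hfill$\square$

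\end{document}
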